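# A short coupling proof of the Gaussian Wasserstein bounds for explicit stabilised Langevin sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theoretical result of Vargas, Pereyra and Zygalakis [1], in corrected form. The result consists of a formula and a bound for the 2-Wasserstein distance between a Gaussian target and the iterates of a one-step Langevin integrator. It cannot be proved as printed: the formula lacks an absolute value, the bound applies the triangle inequality to squared distances, and both fail on an example from [1]. We show that inserting the absolute value and changing one reference measure makes the statement true for every stable integrator, with the same constants. The bound comes from a single expectation, obtained by coupling the integrator with an unbiased chain that has the same drift. The same calculation gives the contraction estimate of [1], the printed bound for the Euler-Maruyama method, and the $\mathcal O(\sqrt\kappa)$ complexity of SK-ROCK.

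## 1 Introduction

Bayesian inference in imaging often relies on Markov chain Monte Carlo methods that discretise the Langevin diffusion. The usual Euler-Maruyama (EM) scheme is slow on ill-conditioned problems, because the narrowest direction of the target dictates its step-size. Vargas, Pereyra and Zygalakis [1] proposed using the stabilised SK-ROCK scheme of [2] instead. Their theoretical justification is an analysis of Gaussian targets [1, Proposition 3.1]. From it they deduce that the cost of convergence, up to asymptotic bias, scales with the square root of the condition number $\kappa$.

In this paper we correct that proposition and simplify its proof. The existing arguments compare the chain with its own invariant measure and then pass to the target by a triangle inequality. We compare the chain directly with the target, by rescaling the noise of the integrator so that the target becomes invariant. The transient error and the bias are then orthogonal, and their squares add.

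Section 2 sets out the problem and reviews earlier work. Section 3 states the corrected result and its consequence for complexity. Section 4 shows that the corrections are necessary, and Section 5 concludes. Appendix A contains the whole proof of the main result, and Appendix B proves the two complementary statements.

## 2 Problem statement

### 2.1 Langevin integrators for Gaussian targets

Let $\pi=\mathcal N(0,\Sigma)$, with $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$, $\sigma_i>0$ and $\kappa=\sigma_{\max}^2/\sigma_{\min}^2$. As in [1], we consider discretisations of $dX_t=-\Sigma^{-1}X_t\,dt+\sqrt2\,dW_t$ of the form

$$
X_{n+1}^i=R_1(z_i)X_n^i+\sqrt{2\delta}\,R_2(z_i)\,\xi_{n+1}^i,\qquad z_i=-\delta/\sigma_i^2. \tag{2.1}
$$

Here $\delta>0$ is the step-size, the $\xi_n^i$ are independent standard Gaussian variables, and $X_0=x_0$ is deterministic. The EM method has $R_1(z)=1+z$ and $R_2(z)=1$. SK-ROCK, with $s$ gradient evaluations per step and damping $\eta>0$, has [2, Lemma 3.1]

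$$
R_1(z)=\frac{T_s(\omega_0+\omega_1z)}{T_s(\omega_0)},\qquad
R_2(z)=\frac{U_{s-1}(\omega_0+\omega_1z)}{U_{s-1}(\omega_0)}\Big(1+\frac{\omega_1z}{2}\Big), \tag{2.2}
$$

where $T_s$ and $U_{s-1}$ are Chebyshev polynomials, $\omega_0=1+\eta/s^2$ and $\omega_1=T_s(\omega_0)/T_s'(\omega_0)$.

We write $Q_n$ for the law of $X_n$, and $W_2(\mu;\nu)^2$ for the infimum of $\mathbb E\|X-Y\|^2$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. Set

$$
C=\max_{1\le i\le d}R_1(z_i)^2 .
$$

We call the integrator stable if $C<1$, and in that case we define

$$
\tilde\pi=\mathcal N\big(0,\operatorname{diag}(\tilde\sigma_1^2,\dots,\tilde\sigma_d^2)\big),\qquad
\tilde\sigma_i=\frac{\sqrt{2\delta}\,|R_2(z_i)|}{\sqrt{1-R_1(z_i)^2}} .
$$

This is the numerical invariant measure as given in [1, Appendix B]. The statement of [1, Proposition 3.1] omits the square on $R_2$ in its variance.

### 2.2 Limitations of the existing analysis and recent improvements

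Proposition 3.1 of [1] makes two assertions. The first is formula (3.1) below, with $R_2$ in place of $|R_2|$. The second is

$$
W_2(\pi;Q_{n+1})^2\le W_2(\pi;\tilde\pi)^2+C\,W_2(\tilde\pi;Q_n)^2 . \tag{2.3}
$$

The proof of (2.3) computes $W_2(\tilde\pi;Q_n)$ in closed form and compares consecutive values through a scalar inequality between square roots. It also uses a triangle inequality for $W_2^2$, which is not valid.

Klatzer et al. [3, Proposition 3.1] later restated the bound without squares. In our notation it reads

$$
W_2(\pi;Q_n)\le W_2(\pi;\tilde\pi)+C^{n/2}\,W_2(\tilde\pi;Q_0). \tag{2.4}
$$

The shortest earlier route to (2.4) that we know has two stages. One first drives two copies of the chain with the same noise, to obtain contraction towards $\tilde\pi$. One then applies the triangle inequality for $W_2$. See [4, proof of Corollary 2.4] for a recent instance of this standard argument, and [5] for a recent Gaussian analysis that splits the error in the same way. Squaring (2.4) leaves a cross term of order $C^{n/2}$, so this route does not recover the form of (2.3).

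Our argument has the length of the first stage, removes the second, and leaves no cross term.

## 3 Proposed convergence analysis

### 3.1 Coupling with an unbiased chain

In one dimension, a stable integrator has the form $X'=rX+\sqrt{1-r^2}\,\tilde\sigma\zeta$ with $\zeta\sim\mathcal N(0,1)$. We couple it with

$$
Y'=rY+\sqrt{1-r^2}\,\sigma\zeta ,
$$

which leaves $\pi$ invariant. The difference $X'-Y'$ is $r(X-Y)$ plus an independent centred term, whose variance is at most $(\sigma-\tilde\sigma)^2=W_2(\pi;\tilde\pi)^2$. This observation gives the bounds in the following result, which is proved in Appendix A.

**Proposition 3.1.** *Let $Q_n$ be the law of the $n$-th iterate of (2.1).*

*(i) For every $\delta>0$ and $n\ge0$,*

$$
W_2(\pi;Q_n)^2=\sum_{i=1}^d\left\{R_1(z_i)^{2n}(x_0^i)^2+\left[\sigma_i-\sqrt{2\delta}\,|R_2(z_i)|\left(\frac{1-R_1(z_i)^{2n}}{1-R_1(z_i)^2}\right)^{1/2}\right]^2\right\}, \tag{3.1}
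$$

*where the quotient is read as $n$ if $R_1(z_i)^2=1$.*

*(ii) If $C<1$, then $\tilde\pi$ is the unique invariant law of (2.1), and for all $n,m\ge0$,*

$$
W_2(\pi;Q_{n+m})^2\le W_2(\pi;\tilde\pi)^2+C^m\,W_2(\pi;Q_n)^2, \tag{3.2}
$$

$$
W_2(\tilde\pi;Q_{n+m})^2\le C^m\,W_2(\tilde\pi;Q_n)^2 . \tag{3.3}
$$

*(iii) If $C<1$ and $\tilde\sigma_i\ge\sigma_i$ for all $i$, then (2.3) holds as printed. This includes the EM method at every stable step-size.*

For $m=1$, the bound (3.2) is (2.3) with $\pi$ in place of $\tilde\pi$ in the last term. The bound (3.3) is the contraction estimate of [1, Appendix B]. Together with the ordinary triangle inequality, it also gives (2.4) and the unsquared form of (2.3),

$$
W_2(\pi;Q_{n+1})\le W_2(\pi;\tilde\pi)+\sqrt C\,W_2(\tilde\pi;Q_n).
$$

For complexity estimates, the useful case of (3.2) is

$$
W_2(\pi;Q_n)^2\le W_2(\pi;\tilde\pi)^2+C^n\,W_2(\pi;Q_0)^2 . \tag{3.4}
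$$

The excess over the squared bias is of order $C^n$ here, against $C^{n/2}$ in the square of (2.4). Neither coefficient in (3.4) can be reduced. To see this from (3.1), let $n\to\infty$ for the first, and send $x_0$ to infinity along a coordinate with $R_1(z_i)^2=C$ for the second.

### 3.2 Computational complexity

We now recover the acceleration result of [1], using the tuning argument of [6] and [1, Appendix B]. The proof is in Appendix B.

**Corollary 3.2.** *Let $\kappa>1$, and run SK-ROCK with*

$$
s=\left\lceil\sqrt{\eta(\kappa-1)/2}\,\right\rceil,\qquad \delta=\frac{(\omega_0-1)\,\sigma_{\max}^2}{\omega_1}. \tag{3.5}
$$

*Then $C\le(1+\eta)^{-2}$. Hence, for $0<\varepsilon<1$ and $n\ge\log(1/\varepsilon)/\log(1+\eta)$,*

$$
W_2(\pi;Q_n)^2\le W_2(\pi;\tilde\pi)^2+\varepsilon^2\,W_2(\pi;Q_0)^2 .
$$

*For the EM method, $C\ge(\kappa-1)^2/(\kappa+1)^2$ at every step-size.*

For fixed $\eta$ and $\varepsilon$, SK-ROCK therefore needs $sn=\mathcal O(\sqrt\kappa)$ gradient evaluations. The EM method needs at least of the order of $\kappa$ evaluations just to reduce the mean of its slowest coordinate by a factor $\varepsilon$. As in [1], this comparison concerns the transient error and does not assert that the bias is small.

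The number of stages must be rounded up, whereas [1] rounds to the nearest integer. For $\eta=0.05$ and $\kappa=201$, the latter gives $s=2$ and $\omega_0+\omega_1z_i=-3/2$ in the narrowest direction, so that $R_1(z_i)>3$ and the chain is unstable.

## 4 Numerical illustration

When the integrator underestimates the variances, (2.3) fails. The following statement is proved in Appendix B.

**Proposition 4.1.** *Suppose that $x_0=0$, $0<C<1$ and $0<\tilde\sigma_i<\sigma_i$ for all $i$. Choose $j$ with $R_1(z_j)^2=C$. Then (2.3) is false for every $n$ such that*

$$
C^n<\frac{(\sigma_j-\tilde\sigma_j)\,\tilde\sigma_j}{\sum_i\tilde\sigma_i^2}. \tag{4.1}
$$

*If the factor $C$ in (2.3) is replaced by any larger constant, the inequality is still false for all large $n$.*

Consider the target and tuning of [1, Figure 2(a)], namely $\Sigma=\operatorname{diag}(1,10^{-2})$ with $\eta=0.05$. The rule (3.5) gives $s=2$, $\omega_0=81/80$ and $\delta=162/3361\approx4.82\times10^{-2}$, in agreement with the values reported there. Substituting $T_2(y)=2y^2-1$ and $U_1(y)=2y$ in (2.2) gives the following values.

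| $i$ | $\sigma_i$ | $\omega_0+\omega_1z_i$ | $R_1(z_i)$ | $R_2(z_i)$ | $\tilde\sigma_i^2$ | $\tilde\sigma_i$ |
|---|---|---|---|---|---|---|
| 1 | $1$ | $1$ | $\frac{3200}{3361}$ | $\frac{53}{54}$ | $\frac{9441049}{9506889}$ | $0.99653\ldots$ |
| 2 | $0.1$ | $-\frac{19}{80}$ | $-\frac{2839}{3361}$ | $-\frac{19}{216}$ | $\frac{1213321}{466041600}$ | $0.05102\ldots$ |

Since $R_2(z_2)<0$, the formula without the absolute value is wrong for every $n\ge1$. Its second summand tends to $(\sigma_2+\tilde\sigma_2)^2\approx0.0228$, while the correct limit is $(\sigma_2-\tilde\sigma_2)^2\approx0.0024$.

Moreover, Proposition 4.1 applies with $x_0=0$ and $j=1$. The right-hand side of (4.1) exceeds $0.003$, and $C^{60}<0.003$. Hence (2.3) fails for every $n\ge60$.

## 5 Discussion and conclusion

We have proved the Gaussian result of [1] with two necessary corrections, for the same class of integrators and with the same constants. The bound (3.2) needs no triangle inequality, no closed form for $W_2(\tilde\pi;Q_n)$, and no auxiliary scalar inequality. Its proof applies unchanged to any initial law with a finite second moment.

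The ingredients are classical. Formula (A.2) below is the diagonal case of the Gaussian distance formula of [7], which we reprove for completeness. The auxiliary chain is the Gaussian autoregression familiar from the preconditioned Crank-Nicolson proposal [8]. The orthogonality in (A.3) is the subadditivity of $W_2^2$ under independent centred sums, which goes back to Mallows and Tanaka [9, 10]. Sharing noise between a discretisation and the stationary diffusion is also standard [11]. Our contribution is to give the stationary comparison process the drift factor $R_1$ of the integrator, so that no drift error remains to be estimated.

This construction relies on the linearity of (2.1). We do not know an analogue for SK-ROCK on general log-concave targets.

## Appendix A. Wasserstein distance and explicit bounds

We prove Proposition 3.1. Products, powers, square roots and inequalities of vectors are understood coordinatewise. Write $r=(R_1(z_i))_i$, and let $\mathcal N(u,t^2)$ denote the Gaussian law with mean $u$ and covariance $\operatorname{diag}(t^2)$. Let $\zeta$ be a standard Gaussian vector independent of all other variables.

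Over $m$ steps, (2.1) multiplies the state by $r^m$ and adds independent centred Gaussian noise. Thus, in law,

$$
X_{n+m}=r^mX_n+t_m\zeta,\qquad t_m=\sqrt{2\delta}\,|R_2(z)|\Big(\sum_{k=0}^{m-1}r^{2k}\Big)^{1/2}. \tag{A.1}
$$

**(i)** Let $t,a\ge0$. By the Cauchy-Schwarz inequality, every coupling of $X\sim\mathcal N(u,t^2)$ and $Y\sim\mathcal N(0,a^2)$ satisfies

$$
\mathbb E\|X-Y\|^2=\|u\|^2+\sum_i\big(t_i^2+a_i^2-2\operatorname{Cov}(X^i,Y^i)\big)\ge\|u\|^2+\|a-t\|^2 .
$$

Equality holds for $(X,Y)=(u+t\zeta,\,a\zeta)$. Therefore

$$
W_2\big(\mathcal N(0,a^2);\mathcal N(u,t^2)\big)^2=\|u\|^2+\|a-t\|^2 . \tag{A.2}
$$

By (A.1), $Q_n=\mathcal N(r^nx_0,t_n^2)$, and (3.1) follows.

**(ii)** Put $c=\sqrt{1-r^{2m}}$, so that $0\le c\le1$ and $t_m=c\,\tilde\sigma$. Given $a\ge0$ and any coupling $(X,Y)$ of $Q_n$ and $\mathcal N(0,a^2)$, set

$$
X'=r^mX+c\,\tilde\sigma\,\zeta,\qquad Y'=r^mY+c\,a\,\zeta .
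$$

Then $X'\sim Q_{n+m}$ by (A.1), and $Y'\sim\mathcal N(0,a^2)$ because $r^{2m}+c^2=1$. Since $\zeta$ is centred and independent of $(X,Y)$,

$$
\mathbb E\|X'-Y'\|^2=\|c\,(a-\tilde\sigma)\|^2+\mathbb E\|r^m(X-Y)\|^2\le\|a-\tilde\sigma\|^2+C^m\,\mathbb E\|X-Y\|^2 . \tag{A.3}
$$

Take the infimum over $(X,Y)$. The choice $a=\sigma$ gives (3.2), since $\|\sigma-\tilde\sigma\|=W_2(\pi;\tilde\pi)$ by (A.2). The choice $a=\tilde\sigma$ gives (3.3), and $Y'\sim\tilde\pi$ then shows that $\tilde\pi$ is invariant. It is the only invariant law, because $r^mX_0+t_m\zeta\to\tilde\sigma\zeta$ for any random $X_0$.

**(iii)** Write $\sigma-t_n=(\sigma-\tilde\sigma)+(\tilde\sigma-t_n)$ in (A.2) and expand, to obtain

$$
W_2(\pi;Q_n)^2=W_2(\pi;\tilde\pi)^2+W_2(\tilde\pi;Q_n)^2+2\langle\sigma-\tilde\sigma,\ \tilde\sigma-t_n\rangle . \tag{A.4}
$$

As $t_n\le\tilde\sigma$, the last term is non-positive when $\tilde\sigma\ge\sigma$. Applying (A.4) at time $n+1$ and then (3.3) gives (2.3). For the EM method, stability means $-2<z_i<0$, and then $\tilde\sigma_i^2=\sigma_i^2/(1+z_i/2)>\sigma_i^2$. $\square$

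## Appendix B. Parameter choice and necessity of the correction

*Proof of Corollary 3.2.* The choice of $s$ gives $(\omega_0-1)(\kappa-1)\le2$. With the choice of $\delta$, this yields

$$
\omega_0+\omega_1z_i=1-(\omega_0-1)\big(\sigma_{\max}^2/\sigma_i^2-1\big)\in[-1,1].
$$

Since $|T_s|\le1$ on this interval, $C\le T_s(\omega_0)^{-2}$. The polynomial $T_s$ is convex on $[1,\infty)$, with $T_s(1)=1$ and $T_s'(1)=s^2$, so $T_s(\omega_0)\ge1+\eta$. The Wasserstein estimate now follows from (3.4).

For the EM method, put $h=\delta/\sigma_{\max}^2$. Both $1-h$ and $1-\kappa h$ occur among the $R_1(z_i)$, so

$$
\kappa-1=\kappa(1-h)-(1-\kappa h)\le(\kappa+1)\sqrt C . \qquad\square
$$

*Proof of Proposition 4.1.* Since $\tilde\sigma-t_n=\tilde\sigma r^{2n}/(1+\sqrt{1-r^{2n}})$, we have

$$
\tfrac12\,\tilde\sigma r^{2n}\le\tilde\sigma-t_n\le\tilde\sigma r^{2n}.
$$

All terms of the inner product in (A.4) are non-negative. Keeping only the $j$-th gives

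$$
W_2(\pi;Q_{n+1})^2-W_2(\pi;\tilde\pi)^2\ge(\sigma_j-\tilde\sigma_j)\,\tilde\sigma_j\,C^{n+1}.
$$

On the other hand, (A.2) with $x_0=0$ gives

$$
C\,W_2(\tilde\pi;Q_n)^2\le\|\tilde\sigma\|^2\,C^{2n+1}.
$$

Under (4.1), the first right-hand side exceeds the second, so (2.3) fails. Their ratio tends to infinity with $n$, which proves the last assertion. $\square$
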